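# How Much Is Test-Time Data Worth for Domain Generalization? A Tight Characterization via Metric Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many training domains a learner can save if it may look at a little data from the test domain. We work in the PAC model of Dwork, Hu and Shao, who left this question open for unlabeled data. With a few unlabeled test points, the number of domains needed to fail on at most a $\gamma$ fraction of new domains is $O(1/\gamma)$ times the metric entropy of the hypothesis class. We prove a matching lower bound for every class as $\gamma\to0$, up to constants in the entropy and its scale. Unlabeled data help even when nothing ties the marginals to the labels: they improve the rate exactly for the classes that are PAC learnable but not online learnable. Finally, beyond a threshold that we locate, $t$ labeled test points divide the number of domains by a factor proportional to $t$.

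## 1 Introduction

A clinic that receives a diagnostic model trained elsewhere does not have to use it blindly. It has its own patients' measurements, and it may be able to pay for a handful of diagnoses. That is far too little to train a model. It may still reduce the number of hospitals that must take part in training.

We study this possibility in the model of Dwork, Hu and Shao [DHS25]. A domain $\mathcal D$ is a distribution over labeled examples, and domains are drawn from an unknown meta-distribution $\mathcal P$. The only assumption is that some hypothesis in a class $\mathcal H$ has error at most $\tau-\alpha$ on every domain. After seeing $n$ domains, the learner must achieve error at most $\tau$ on all but a $\gamma$ fraction of new ones.

[DHS25] bound the necessary $n$ using their *domain shattering dimension* $\mathrm{Gdim}$. They leave a gap between the upper and lower bounds, and they close by asking whether unlabeled test data can beat the lower bound. This leads to our question:

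<p align="center"><b>How many training domains is a small sample from the test domain worth?</b></p>

If the marginal of a domain reveals its labels, unlabeled data trivially help. Without such a link, classical PAC learning suggests that they should be useless in the worst case. We show that this intuition fails for domain generalization.

### 1.1 Our Contributions

**A characterization for every class.** Let $\mathrm{Ent}(\varepsilon)$ be the logarithm of the largest $\varepsilon$-packing of $\mathcal H$ under a mixture of the domains' marginals. With $O(\log(1/\gamma)/\alpha)$ unlabeled test points, the number $n$ of domains needed for confidence $1-\delta$ satisfies
$$
\Omega\!\left(\frac{\mathrm{Ent}(C\alpha)+\log(1/\delta)}{\gamma}\right)\le n\le O\!\left(\frac{\mathrm{Ent}(c\alpha)+\log(1/\delta)}{\gamma}\right).
$$
The upper bound (Theorem 4.1) holds for every class, every domain family and every $\gamma$. The lower bound (Theorem 4.3) holds for all small $\gamma$, for every nontrivial class, and for every convex family that leaves the labels unrestricted and allows a point-mass marginal. In this sense an infinite class behaves exactly like a finite cover of it at the scale of the margin. The entropy cannot be replaced by $\mathrm{Gdim}$ (Example 4.1).

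**When unlabeled data help.** On the family of all domains, every class with at least three hypotheses falls into one of three cases as $\gamma\to0$ (Corollary 5.3).

| Class | No test data | Unlabeled test data |
|---|---|---|
| Finite Littlestone dimension | $\Theta(1/\gamma)$ | $\Theta(1/\gamma)$ |
| Finite VC, infinite Littlestone dimension | $\Theta(\log(1/\gamma)/\gamma)$ | $\Theta(1/\gamma)$ |
| Infinite VC dimension | $\infty$ | $\infty$ |

The lower bounds apply to all learners, including improper ones. A separation remains when predictions may be probabilities. In the middle row, the coefficient of $1/\gamma$ is then $\Omega(1/\alpha)$ without test data and $O(\log(1/\alpha))$ with it.

**Tight rates in the VC dimension.** For fixed $\tau$ and $\delta$, the worst-case number of domains for VC dimension $d$ is as follows. Halfspaces attain every row up to constants.

| Data from the test domain | Training domains |
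|---|---|
| None | $\Theta\big(\frac d\gamma\log\frac1{\alpha\gamma}\big)$ |
| Unlabeled, from $O(\log(1/\gamma)/\alpha)$ points up to the exact marginal | $\Theta\big(\frac d\gamma\log\frac1\alpha\big)$ |
| The marginal and $t\le c\log(1/\gamma)/\alpha^2$ labels | still $\Omega\big(\frac d\gamma\big)$ |
| $t$ labels, where $C\log(1/\gamma)/\alpha^2\le t\le cd/\alpha^2$ | $\Theta\big(\frac{d}{\gamma t\alpha^2}\big)$ |

This answers the question of [DHS25]. When labels are unrestricted, their lower bound survives unlabeled data (Theorem 4.4). In the worst case over VC classes, that bound is attained with unlabeled data and cannot be attained without test data. Going below it takes labels.

### 1.2 Related Work

Predicting with the help of the test marginal goes back to Blanchard, Lee and Scott [BLS11], whose objective is the average error over domains. For our objective, [DHS25] prove the failure bound $O((\mathrm{Gdim}\cdot\log^2n+\log(1/\delta))/n)$ without test data. Dwork, Ghasemi and Hu [DGH26] study adversarially chosen domains and count source examples. In their model a small labeled target sample does not help. Section 6 shows a different picture when domains are random and are themselves the resource being counted.

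In ordinary PAC learning, covering numbers characterize learnability under a known marginal [BI91]. The value of unlabeled data there is studied in [BLP08, GPS19, GBB+19], and Kääriäinen [Kää05] uses such data to estimate distances between hypotheses. A passage from Littlestone to VC dimension also occurs in private learning with public data [ABM19]. Our problem involves neither privacy nor an adversarial order. Sharing a capacity $d$ among many tasks is a familiar theme in multi-task learning [Bax00, ABB+24].

Our proofs borrow several tools. Lemma 4.2 adapts the recursion in Hanneke's optimal PAC learner [Han16], which builds on Simon [Sim15]. Training on the failures of an earlier predictor is boosting by filtering [Sch90]. Theorem 5.1 adapts the experts of [BPS09]. Our lower bounds use the mixing device of [DHS25] and the coupon-collector idea from lower bounds for proper learning [BHMZ20].

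The main new idea concerns how a committee is used. A majority vote of hypotheses with error at most $\tau$ can have error well above $\tau$. Our committee therefore does not vote on labels. It votes, using unlabeled data, on whether one fixed hypothesis is safe for the test domain.

## 2 Preliminaries

The input space $X$ is countable, and we make the usual measurability assumptions. We write $[n]=\{1,\dots,n\}$ and use $C$ for sufficiently large absolute constants. For a distribution $\mu$ on $X$, let $d_\mu(f,g)=\Pr_{x\sim\mu}[f(x)\ne g(x)]$. We write $d_{\mathcal D}$ when $\mu$ is the marginal of $\mathcal D$, and $d_U$ when $\mu$ is uniform on a sample $U$.

We use four known facts.

* **(F1)** If $\mathcal H$ has VC dimension $d$, then a subset with pairwise $d_\mu$-distances above $\varepsilon$ has size at most $e(d+1)(2e/\varepsilon)^d$ [Hau95].
* **(F2)** For such a class, any $x_1,\dots,x_m$ and independent uniform signs $\sigma_i$, we have $\mathbb E\sup_h\sum_i\sigma_ih(x_i)=O(\sqrt{dm})$ [Ver18, Section 8.3].
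* **(F3)** Every nonempty class $V$ of finite Littlestone dimension has a predictor $\mathrm{SOA}_V$ such that, for each $x$, the class $\{h\in V:h(x)\ne\mathrm{SOA}_V(x)\}$ is empty or has smaller Littlestone dimension [Lit88].
* **(F4)** If $\mathcal H$ has infinite Littlestone dimension, then for every $N$ there are points $z_0,\dots,z_N$ and $h_1,\dots,h_N\in\mathcal H$ with $h_i(z_j)=\mathbb I[j\ge i]$ (Shelah and Hodges; see [ALMM19]).

We also need a standard symmetrization bound.

**Lemma 2.1.** *Let $\mathcal F$ be a class of real functions, let $a<b$ and let $\eta\in(0,1)$. Suppose that on every finite sequence of inputs, $\mathcal F$ has a cover of size at most $N$ and radius $\eta(b-a)/16$ in normalized $\ell_1$ distance. Draw $k$ inputs i.i.d. from $Q$. With probability at least $1-2Ne^{-\eta k/40}$, every $f\in\mathcal F$ that exceeds $a$ on at most $\eta k/4$ of the draws satisfies $Q(f>b)\le\eta$.*

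*Proof.* We may assume $e^{-\eta k/40}\le1/2$. Suppose $f$ violates the conclusion, and draw $k$ more inputs. By the Chernoff bound, with probability at least $1/2$, $f$ exceeds $b$ on at least $3\eta k/4$ of them.

Fix a cover that depends only on the multiset of all $2k$ inputs, and let $f'$ approximate $f$. Then $|f-f'|>(b-a)/2$ on at most $\eta k/4$ inputs. Let $s$ and $s'$ count the old and new inputs with $f'>(a+b)/2$. We have $s'-s\ge\eta k/4$ and $s\le\eta k/2$. Hence $s+s'\le5(s'-s)$, and
$$s'-s\ge\sqrt{(s+s')\eta k/20}>0.$$
Now swap the $i$th old and new inputs with probability $1/2$, independently for each $i$. This preserves $s+s'$ and makes $s'-s$ a sum of at most $s+s'$ independent signs. By Hoeffding's inequality, the display has probability at most $e^{-\eta k/40}$ for each $f'$. A union bound finishes the proof. ∎

## 3 Problem Setup for Domain Generalization with Test-Time Data

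Let $\mathcal H\subseteq\{0,1\}^X$, and let $\mathcal G$ be a family of distributions on $X\times\{0,1\}$. Write $\mathrm{err}_{\mathcal D}(f)=\mathbb E_{(x,y)\sim\mathcal D}|f(x)-y|$. As in [DHS25], a predictor is any function $X\to\{0,1\}$. Where stated, we also allow *soft* predictors $X\to[0,1]$.

Fix a threshold $\tau\in(0,1/2)$ and a margin $\alpha\in(0,\tau]$. A predictor is *feasible* on $\mathcal D$ if its error is at most $\tau-\alpha$. It *fails* on $\mathcal D$ if its error exceeds $\tau$. A distribution $\mathcal P$ over $\mathcal G$ is *admissible* if some $h^\star\in\mathcal H$ is feasible on almost every domain.

**Definition 3.1 (Domain sample complexity).** A *$(u,t)$-rule* $g$ is a possibly randomized map from $u$ unlabeled and $t$ labeled examples to a predictor. When $u=\infty$, it receives the exact marginal. Let $\mathrm{Er}_{\mathcal P}(g)$ be the probability that its output fails on $\mathcal D$, when $\mathcal D\sim\mathcal P$ and the examples are i.i.d. from $\mathcal D$.

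We define $n_{u,t}$ as the least $n$ for which some learner has the following guarantee. For every admissible $\mathcal P$, given $n$ i.i.d. domains, it outputs a $(u,t)$-rule $g$ with $\mathrm{Er}_{\mathcal P}(g)\le\gamma$ with probability at least $1-\delta$.

Throughout, $\gamma\le1/2$ and $\delta\le1/8$. **In all lower bounds** we set
$$\lambda=\min\{\tau/2,\,1-2\tau\},\qquad\beta=\alpha/\lambda,$$
and assume $\beta\le1/128$. For fixed $\tau$, the number $\beta$ is a constant multiple of $\alpha$.

**Remark 3.1 (Finite samples from the training domains).** Our learner receives the training domains themselves, which only strengthens the lower bounds. For VC classes, the upper bounds also hold with a large finite number $m$ of examples per domain.

To see this, replace each domain by its empirical distribution. Outside an event of vanishing probability, all errors and distances in $\mathcal H$ change by $o(1)$ as $m\to\infty$. Run the learner with threshold $\tau-\alpha/4$, margin $\alpha/2$, and parameters $\gamma/2$ and $\delta/2$. With probability $1-o(1)$, a test sample from the empirical domain repeats no index and so is a sample from the true domain. Hoeffding's inequality on the remaining examples then shows that the output's empirical and true errors differ by $o(1)$.

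## 4 Characterizing Domain Sample Complexity Using Metric Entropy

**Definition 4.1 (Metric entropy).** Let $N(\varepsilon)$ be the supremum of the sizes of subsets of $\mathcal H$ whose pairwise $d_\mu$-distances exceed $\varepsilon$, where $\mu$ ranges over finite mixtures of marginals of domains in $\mathcal G$. Let $\mathrm{Ent}(\varepsilon)=\ln N(\varepsilon)$.

A maximal packing is a cover. So for each such $\mu$, the class $\mathcal H$ contains an $\varepsilon$-cover of itself of size at most $N(\varepsilon)$. We also have
$$|\mathrm{err}_{\mathcal D}(h)-\mathrm{err}_{\mathcal D}(h')|\le d_{\mathcal D}(h,h').\tag{1}$$
Therefore, on any finite sequence of domains, the functions $\mathcal D\mapsto\mathrm{err}_{\mathcal D}(h)$ have an $\ell_1$ cover of radius $\varepsilon$ and size $N(\varepsilon)$. By the triangle inequality, the functions $\mathcal D\mapsto d_{\mathcal D}(c,h)$ with $c,h\in\mathcal H$ have one of radius $2\varepsilon$ and size $N(\varepsilon)^2$.

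### 4.1 Upper Bound

As a baseline, consider outputting any hypothesis that is feasible on all training domains, as min-max ERM does. Lemma 2.1 with $(a,b,\eta)=(\tau-\alpha,\tau,\gamma)$ gives
$$n_{0,0}=O\!\left(\frac{\mathrm{Ent}(\alpha\gamma/16)+\log(1/\delta)}{\gamma}\right).\tag{2}$$
Unlabeled data remove $\gamma$ from the scale of the entropy.

**Theorem 4.1.** *For every $\mathcal H$ and $\mathcal G$, there is $u=O(\log(1/\gamma)/\alpha)$ such that*
$$n_{u,0}=O\!\left(\frac{\mathrm{Ent}(2^{-13}\alpha)+\log(1/\delta)}{\gamma}\right).$$
*The constants are absolute, and the rule always outputs a member of $\mathcal H$.*

Write $\varepsilon=2^{-13}\alpha$, $N=N(\varepsilon)$ and $E=\ln N$, and assume $N$ is finite. Call $h$ *weak* on $\mathcal D$ if $\mathrm{err}_{\mathcal D}(h)>\tau-\alpha/2$. A *committee* is a finitely supported distribution $\pi$ on $\mathcal H$. Define
$$B(\pi)=\{\mathcal D:\ \pi(\{h:h\text{ is weak on }\mathcal D\})\ge1/4\}.$$

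**Lemma 4.2 (Committees).** *Fix a nonempty $\mathcal H'\subseteq\mathcal H$, an integer $L\ge1$ and $\xi\in(0,1/2)$. From $O(2^L(E+\log(1/\xi)))$ i.i.d. domains, one can construct a committee $\pi$ on $\mathcal H'$ such that the following holds with probability at least $1-\xi$. If some member of $\mathcal H'$ is feasible on all these domains, then $\mathcal P(B(\pi))\le2^{-L}$.*

*Proof.* Let $\xi_\ell=\xi\,16^{-(L-\ell+1)}$. For $\ell\in[L]$ and $i\in[8]$, draw an independent block $S_{\ell,i}$ of $\lceil C2^\ell(E+\ln(1/\xi_\ell))\rceil$ domains. The total size is as claimed.

For a set $T$ of domains, let $\Pi_0(T)$ be a point mass on a member of $\mathcal H'$ that is feasible on $T$. The member is chosen by a fixed rule, and is arbitrary if none is feasible. Define
$$\Pi_\ell(T)=\frac18\sum_{i=1}^8\Pi_{\ell-1}\Big(T\cup\bigcup_{j\ne i}S_{\ell,j}\Big),\qquad\pi=\Pi_L(\emptyset).$$

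Consider a call at level $\ell$ with children $\pi_1,\dots,\pi_8$, and put $B_i=B(\pi_i)$. The set $B_i$ is independent of $S_{\ell,i}$. If $\mathcal P(B_i)>2^{-\ell}/8$, the Chernoff bound shows that this block contains $\Omega(C(E+\ln(1/\xi_\ell)))$ draws from $\mathcal P(\cdot\mid B_i)$. Apply Lemma 2.1 to them with $(a,b,\eta)=(\tau-\alpha,\tau-\alpha/2,1/128)$. The required radius is $2^{-12}\alpha\ge\varepsilon$. So with probability at least $1-\xi_\ell$:

> $(*)$ Either $\mathcal P(B_i)\le2^{-\ell}/8$, or every $h\in\mathcal H$ feasible on $S_{\ell,i}$ is weak on at most a $1/128$ fraction of $B_i$.

There are $8^{L-\ell+1}$ pairs of a call and a child at level $\ell$. Thus $(*)$ holds for all pairs at all levels with probability at least $1-\xi$.

Assume this, and assume that some member of $\mathcal H'$ is feasible on all blocks. We show by induction that every level-$\ell$ committee has $\mathcal P(B(\cdot))\le2^{-\ell}$. This is trivial for $\ell=0$.

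Let $w_i(\mathcal D)$ be the $\pi_i$-weight of the hypotheses that are weak on $\mathcal D$. If $\sum_iw_i\ge2$, then some $i$ has both $w_i\ge1/4$ and $\sum_{j\ne i}w_j\ge1$. It suffices to bound the probability of this event by $2^{-\ell}/8$ for each $i$.

In the first case of $(*)$ this is immediate. In the second case, every member of every $\pi_j$ with $j\ne i$ is feasible on $S_{\ell,i}$. Markov's inequality and the induction hypothesis bound the probability by
$$\tfrac7{128}\mathcal P(B_i)\le\tfrac7{128}2^{-\ell+1}\le2^{-\ell}/8.\qquad∎$$

**Agreement-Test Algorithm.** Let $J=\lceil\log_2(1/\gamma)\rceil$ and $u=\lceil24(J+4)/\alpha\rceil$. Start from a rule $g_0$ that outputs an arbitrary fixed hypothesis. For $j=1,\dots,J$, set $\delta_j=\delta2^{-(J-j+1)}$ and $k_j=\lceil C(E+\ln(1/\delta_j))\rceil$, and do the following.

1. Draw $2^{j+1}k_j$ fresh domains, each with $u$ unlabeled points, and run $g_{j-1}$ on each. If it fails fewer than $k_j$ times, set $g_j=g_{j-1}$ and end the round. Otherwise let $\bar\mu$ be the average marginal of the first $k_j$ domains on which it fails.

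2. Take an $\varepsilon$-cover $\mathcal C\subseteq\mathcal H$ for $d_{\bar\mu}$ of size at most $N$. For $c\in\mathcal C$, let $\mathcal H_c=\{h\in\mathcal H:d_{\bar\mu}(c,h)\le\varepsilon\}$.

3. Draw one fresh sample of domains. Use it to apply Lemma 4.2 to every $\mathcal H_c$, with $L=j+2$ and $\xi=\delta_j/(3N)$. Choose $c$ such that some member of $\mathcal H_c$ is feasible on this sample, and let $\pi$ be its committee. Such a $c$ exists because the sets $\mathcal H_c$ cover $h^\star$.

4. Say that an unlabeled sample $U$ is *accepted* if $\pi(\{h:d_U(c,h)\le\alpha/4\})\ge1/2$. Define
$$g_j(U)=\begin{cases}c&\text{if $U$ is accepted},\\ g_{j-1}(U)&\text{otherwise.}\end{cases}$$

The output $g_J$ is a decision list of at most $J+1$ hypotheses. The hypothesis $c$ may fail on most domains. We show that the test almost never selects $c$ where it fails, and usually selects it where the previous rule failed.

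*Proof of Theorem 4.1.* Round $j$ uses $O(2^j(E+\log(1/\delta)+J-j+1))$ domains, and these sum to the claimed bound. It suffices to show that $\mathrm{Er}_{\mathcal P}(g_{j-1})\le2^{-j+1}$ implies $\mathrm{Er}_{\mathcal P}(g_j)\le2^{-j}$ with probability at least $1-\delta_j$.

If $\mathrm{Er}_{\mathcal P}(g_{j-1})>2^{-j}$, the round ends at step 1 with probability at most $e^{-k_j/4}\le\delta_j/3$. Otherwise, ending there is harmless. So suppose the round continues.

Let $Q$ be the law of $\mathcal D$ conditioned on $g_{j-1}(U)$ failing. The $k_j$ selected domains are i.i.d. from $Q$. For $h\in\mathcal H_c$, Markov's inequality shows that $d_{\mathcal D}(c,h)>\alpha/16$ on at most a $2^{-9}$ fraction of them. Apply Lemma 2.1 to the distance functions of all pairs in $\mathcal H$, with $(a,b,\eta)=(\alpha/16,\alpha/8,1/16)$. The required radius is $2\varepsilon$. With probability at least $1-\delta_j/3$,
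$$Q\big(d_{\mathcal D}(c,h)>\alpha/8\big)\le1/16\quad\text{for all }c\in\mathcal C,\ h\in\mathcal H_c.\tag{3}$$
By a union bound over $\mathcal C$, with probability at least $1-\delta_j/3$ the chosen committee satisfies
$$\mathcal P(B(\pi))\le2^{-j}/4.\tag{4}$$

Assume (3) and (4), and draw a test pair $(\mathcal D,U)$. Call $h$ *misjudged* in either of two cases:

* $d_{\mathcal D}(c,h)\ge\alpha/2$ and $d_U(c,h)\le\alpha/4$;
* $d_{\mathcal D}(c,h)\le\alpha/8$ and $d_U(c,h)>\alpha/4$.

By the Chernoff bound, each $h$ is misjudged with probability at most $e^{-\alpha u/24}$. So the misjudged hypotheses have $\pi$-weight at least $1/4$ with probability at most $4e^{-\alpha u/24}\le2^{-j}/4$. Outside this event, $g_j$ can fail in two ways.

*The sample is accepted and $c$ fails.* Then more than a quarter of the committee has $d_{\mathcal D}(c,h)<\alpha/2$. By (1), these hypotheses are weak on $\mathcal D$, so $\mathcal D\in B(\pi)$. By (4), this has probability at most $2^{-j}/4$.

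*The sample is rejected and $g_{j-1}(U)$ fails.* Then more than a quarter of the committee has $d_{\mathcal D}(c,h)>\alpha/8$. By (3) and Markov's inequality, such domains have $Q$-measure at most $1/4$. So this has probability at most $\mathrm{Er}_{\mathcal P}(g_{j-1})/4\le2^{-j}/2$.

The three contributions sum to at most $2^{-j}$. ∎

**Remark 4.1 (Other losses).** The proof uses only (1) and the fact that $d_{\mathcal D}$ is the expectation, over $x$, of a $[0,1]$-valued pseudometric between predictions. Theorem 4.1 therefore also covers multiclass classification and bounded regression with a Lipschitz loss.

### 4.2 Lower Bound

Call $\mathcal G$ *label-unrestricted* if it consists of all domains whose marginal lies in a convex set $\mathcal M$, and $\mathcal M$ contains the point mass at some $x_0$. The family of all domains is an example. The point mass plays the role of the auxiliary domain $\mathcal D_0$ in [DHS25].

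**Theorem 4.3.** *Let $\mathcal G$ be label-unrestricted, and suppose $3\le N(3\beta)<\infty$. There is $\gamma_0>0$, depending on $\mathcal H,\mathcal G,\beta$, such that for all $\gamma\le\gamma_0$,*
$$n_{\infty,0}=\Omega\!\left(\frac{\mathrm{Ent}(3\beta)+\log(1/\delta)}{\gamma}\right)$$
*with an absolute constant. If $N(3\beta)=\infty$, then $\gamma\,n_{\infty,0}\to\infty$ as $\gamma\to0$.*

Our second bound also covers moderate $\gamma$. Recall that $\mathrm{Gdim}(\mathcal H,\mathcal G,\tau',\alpha')$ is the largest number of domains in $\mathcal G$ on which $\mathcal H$ realizes every pattern of "error below $\tau'-\alpha'$" and "error above $\tau'$".

**Theorem 4.4.** *Let $\mathcal G$ be label-unrestricted, and suppose all hypotheses agree at $x_0$. For every $\tau'$ and every $\gamma\le1/32$, even with soft predictors,*
$$n_{\infty,0}\ge\frac{\mathrm{Gdim}(\mathcal H,\mathcal G,\tau',3\beta)}{256\,\gamma}.$$

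We use two tools. The first turns a constraint at any error level $\theta$ into one at our threshold.

**Claim 4.5.** *Fix a label $y_0$. For every domain $\mathcal D$ with marginal $\mu$ and every $\theta\in[0,1]$, there is a domain $\Gamma(\mathcal D,\theta)$ with marginal $\lambda\mu+(1-\lambda)\delta_{x_0}$ on which:*

* *every $h$ with $h(x_0)=y_0$ and $\mathrm{err}_{\mathcal D}(h)\le\theta$ is feasible;*
* *every soft predictor $f$ with $\mathrm{err}_{\mathcal D}(f)>\theta+\beta$ fails.*

*Proof.* Let $q=(\tau-\alpha-\lambda\theta)/(1-\lambda)$. Since $\lambda\le\tau/2\le\tau-\alpha$ and $1-\lambda\ge2\tau$, we have $q\in[0,1/2]$. With probability $\lambda$, draw from $\mathcal D$. Otherwise output $x_0$, with the label $y_0$ flipped with probability $q$. The error of $f$ is at least $\tau-\alpha+\lambda(\mathrm{err}_{\mathcal D}(f)-\theta)$, with equality when $f(x_0)=y_0$. ∎

We call $\Gamma(\mathcal D,1)$ a *null* domain. Every $h$ with $h(x_0)=y_0$ is feasible on it.

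**Lemma 4.6.** *Let $\mathcal P_0$ be a finitely supported distribution on $\mathcal G$. Let $\mathcal H_0\subseteq\mathcal H$ be finite, with each member feasible with probability at least $1-\kappa\ge1/2$. Say that a rule serves $h$ if*
$$\Pr\nolimits_{\mathcal D\sim\mathcal P_0}[h\text{ is feasible on }\mathcal D\text{ and the rule fails on }\mathcal D]\le\gamma.$$
*If every $(u,t)$-rule serves at most a $\rho$ fraction of $\mathcal H_0$, then $n_{u,t}\ge\frac1{2\kappa}\ln\frac{1-\delta}\rho$.*

*Proof.* Let $\mathcal P_h$ be $\mathcal P_0$ conditioned on $h$ being feasible. It is admissible, so under $\mathcal P_h^n$ a successful learner's output serves $h$ with probability at least $1-\delta$. As measures, $\mathcal P_h^n\le(1-\kappa)^{-n}\mathcal P_0^n\le e^{2\kappa n}\mathcal P_0^n$. Averaging over $h$ gives $1-\delta\le e^{2\kappa n}\rho$. ∎

*Proof of Theorem 4.3.* Take a largest $3\beta$-packing, under some $\mu\in\mathcal M$, and keep the members that have the more common label $y_0$ at $x_0$. This leaves $h_1,\dots,h_M$ with $M\ge\max\{2,N(3\beta)/2\}$.

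For a predictor $f$, let $\mathcal D_f$ have marginal $\mu$ and labels $1-f(x)$. Define $K(f,r)=\Gamma(\mathcal D_f,1-r)$. On this domain, $h_i$ is feasible if $d_\mu(h_i,f)\ge r$, and a predictor $f'$ fails if $d_\mu(f',f)<r-\beta$.

Let $R$ be the set of predictors at distance at least $2\beta$ from every $h_i$. Choose a finite subset of $X$ with $\mu$-mass above $1-\beta$. Let $R_0\subseteq R$ contain one representative of each pattern that $R$ realizes on this subset. Consider the finite list of domains
$$K_i=K(h_i,3\beta)\quad(i\in[M]),\qquad K(f,2\beta)\quad(f\in R_0).$$
Each $h_i$ is feasible on every listed domain other than $K_i$. Every predictor fails on some listed domain: on one of the first kind if it lies outside $R$, and on one of the second kind otherwise. Assign one such domain to each predictor.

Let $\gamma_0=1/(8(M+|R_0|))$. Let $\mathcal P_0$ put mass $4\gamma$ on each listed domain and the rest on a null domain. The listed domains share a marginal, so a rule's output has the same law on all of them. To serve $h_i$, the output must be assigned to $K_i$ with probability at least $3/4$. Hence a rule serves at most one $h_i$, and Lemma 4.6 gives $n\ge\ln(7M/8)/(8\gamma)$.

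For the confidence term, restrict $\mathcal P_0$ to the domains on which both $h_1$ and $h_2$ are feasible. This restriction has mass at least $1-8\gamma$, and both $\mathcal P_{h_1}$ and $\mathcal P_{h_2}$ dominate it. No rule serves both hypotheses, so $2\delta\ge(1-8\gamma)^n\ge e^{-16\gamma n}$.

Together the two bounds prove the first statement. If $N(3\beta)=\infty$, take $M$ arbitrarily large. ∎

*Proof of Theorem 4.4.* Let $\mathcal D_1,\dots,\mathcal D_k$ be shattered, and let $\neg\mathcal D_j$ be $\mathcal D_j$ with its labels flipped. Define
$$K_j^0=\Gamma(\mathcal D_j,\tau'-3\beta),\qquad K_j^1=\Gamma(\neg\mathcal D_j,1-\tau').$$
For each $b\in\{0,1\}^k$, some $h_b$ is feasible on every $K_j^{b_j}$. Let $\mathcal P_0$ put mass $16\gamma/k$ on each of these $2k$ domains and the rest on a null domain.

A predictor that fails on neither $K_j^0$ nor $K_j^1$ would have error on $\mathcal D_j$ both at most $\tau'-2\beta$ and at least $\tau'-\beta$. The two domains share a marginal, so a rule fails on one of them, say $K_j^{a_j}$, with probability at least $1/2$.

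The rule therefore serves $h_b$ only if $b$ and $a$ agree in at most $k/8$ coordinates. By Hoeffding's inequality, this holds for at most an $e^{-9k/32}$ fraction of the strings $b$. Apply Lemma 4.6 with $\kappa=16\gamma$, using $9k/32+\ln(7/8)\ge k/8$. ∎

**Example 4.1 (Entropy cannot be replaced by Gdim).** Let $\mathcal H$ be the parities on $\{0,1\}^k$, extended by $0$ at an extra point $x_0$. Let $\mathcal M$ consist of the mixtures of $\delta_{x_0}$ and the uniform distribution $\mu$ on the cube. Then $\mathrm{Ent}(\varepsilon)=k\ln2$ for all $\varepsilon<1/2$.

On each domain, $\mathrm{err}_{\mathcal D}(h)=c_{\mathcal D}+\frac12\mathbb E_\mu[\phi(x)(-1)^{h(x)}]$ for some constant $c_{\mathcal D}$ and some $|\phi|\le1$. By Parseval's identity, at most $\alpha^{-2}$ parities have error farther than $\alpha/2$ from $c_{\mathcal D}$. If $\mathcal D$ belongs to a shattered set of size $s$, at least $2^{s-1}$ parities do. So $\mathrm{Gdim}\le1+2\log_2(1/\alpha)$ for every $k$, while the optimal coefficient of $1/\gamma$ is $\Theta(k)$.

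## 5 Relationship between Fixed and Adaptive Predictors

From now on, $\mathcal G$ is the family of all domains. We determine when the rate $1/\gamma$ is possible without test data.

**Theorem 5.1.** *If $\mathcal H$ has Littlestone dimension $\ell$, then*
$$n_{0,0}=O\!\left(\frac{\ell\log(1/\alpha)+\log(1/\delta)}\gamma\right).$$

For the converse, let $\mathcal T_d$ be the product of $d$ threshold classes. Its input space is $[d]\times\mathbb Z_{\ge0}$, and its members are
$$h_{\mathbf i}(k,j)=\mathbb I[j\ge i_k],\qquad\mathbf i\in\mathbb Z_{\ge1}^d.$$
It has VC dimension $d$. Halfspaces in dimension $2d$ contain it, through the map $(k,j)\mapsto je_{2k-1}-e_{2k}$. Let $\mathcal T_{d,L}$ be its finite part with $j\le2^L$ and $\mathbf i\in[2^L]^d$.

**Theorem 5.2.** *Suppose a restriction of $\mathcal H$ contains a copy of $\mathcal T_{d,L}$, where $32\le L\le\log_2(1/\gamma)-1$. Then $n_{0,0}=\Omega(dL/\gamma)$. If also $L\le1/(4\beta)$, the bound holds for soft predictors.*

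**Corollary 5.3.** *Fix $\tau,\alpha,\delta$ with $\beta\le1/128$, and a class with $|\mathcal H|\ge3$. Then the first table in Section 1.1 gives the order of the domain sample complexity as $\gamma\to0$.*

*Proof.* Three distinct hypotheses can be told apart on two points, so $N(3\beta)\ge3$. Theorem 4.3 then gives $\Omega(1/\gamma)$ in every case. The upper bounds follow from Theorem 4.1, Theorem 5.1, (2) and (F1). The extra logarithm follows from (F4) and Theorem 5.2 with $d=1$. If the VC dimension is infinite, fix the label of one point in an arbitrarily large shattered set and apply Theorem 4.4 to the resulting subclass. ∎

The first two rows of the second table also follow. The upper bounds are (2) and Theorem 4.1, combined with (F1). For the lower bounds, [DHS25, Theorem 5.1 and its proof] show that
$$\mathrm{Gdim}(\mathcal T_d,\mathcal G,0.3,\alpha')=\Omega(d\log(1/\alpha'))\quad\text{for }\alpha'<1/12.$$
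All members of $\mathcal T_d$ vanish at $x_0=(1,0)$, so Theorem 4.4 gives $\Omega(d\log(1/\alpha)/\gamma)$ in both rows. Without test data, Theorem 5.2 adds $\Omega(d\log(1/\gamma)/\gamma)$.

### 5.1 Proof of Theorem 5.1

Let $s=\lceil1/\alpha\rceil$ and $R=\lceil8(\ell+\ln(3/\delta))\rceil$. Draw $\lceil8R/\gamma\rceil$ domains and $s$ unlabeled points from each.

A *script* is a string $a\in\{0,\dots,s\}^R$ with at most $\ell$ nonzero entries. To run it, start with $V=\mathcal H$ and scan the domains in order, testing $\mathrm{SOA}_V$ on each. At the $r$th failure, do nothing if $a_r=0$. Otherwise, keep only the members of $V$ that disagree with $\mathrm{SOA}_V$ on the $a_r$th point of that domain. Stop after $R$ failures, when $V$ is empty, or when the domains run out.

Let $\mathcal C$ be the set of predictors visited by any script. Then $|\mathcal C|\le(\ell+1)2^Rs^\ell$.

Consider the ideal run that, at each failure, uses the first sampled point where $\mathrm{SOA}_V$ differs from $h^\star$, if there is one. It keeps $h^\star\in V$, so by (F3) it makes at most $\ell$ updates. It therefore coincides with the run of some script.

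At a failure, (1) gives $d_{\mathcal D}(\mathrm{SOA}_V,h^\star)>\alpha$. An update then occurs with conditional probability at least $1-(1-\alpha)^s\ge1/2$. Hence the ideal run reaches $R$ failures with probability at most
$$\Pr[\mathrm{Bin}(R,1/2)\le\ell]\le e^{-R/8}\le\delta/3.$$
The probability that it has fewer than $R$ failures and visits only predictors with $\mathrm{Er}_{\mathcal P}>\gamma/4$ is at most
$$\Pr[\mathrm{Bin}(\lceil8R/\gamma\rceil,\gamma/4)<R]\le e^{-R/4}\le\delta/3.$$
So with probability at least $1-2\delta/3$, some member of $\mathcal C$ has $\mathrm{Er}_{\mathcal P}\le\gamma/4$.

Output the member of $\mathcal C$ with the fewest failures on $\lceil C\ln(|\mathcal C|/\delta)/\gamma\rceil$ fresh domains. By the Chernoff and union bounds, with probability at least $1-\delta/3$ two things hold. The good member fails on at most a $\gamma/2$ fraction of these domains, and every member with $\mathrm{Er}_{\mathcal P}>\gamma$ fails on more. ∎

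### 5.2 Proof of Theorem 5.2

The idea is to force the predictor to rise from $0$ to $1$ along each chain, and to penalize a rise at every wrong location and every scale.

Take $x_0=(1,0)$ and $y_0=0$. The dyadic intervals of $(0,2^L]$ form a binary tree of depth $L$. For a chain $k\in[d]$, an interval $I=(a,b]$ and a predictor $f$, let
$$\Delta_k(I)=f(k,b)-f(k,a).$$
This quantity is additive over the two children of $I$. Call $I$ *heavy* if $\Delta_k(I)>2\beta$. We use two kinds of domains.

* Let $A_k=\Gamma(\mathcal D,0)$, where $\mathcal D$ is uniform on $(k,0)$ labeled $0$ and $(k,2^L)$ labeled $1$. Every $h_{\mathbf i}$ is feasible on $A_k$. A predictor that does not fail on it has $\Delta_k(\text{root})\ge1-2\beta$.
* For each non-root interval $I=(a,b]$, let $K_{k,I}=\Gamma(\mathcal D,1/2)$, where $\mathcal D$ is uniform on $(k,a)$ labeled $1$ and $(k,b)$ labeled $0$. Here $\mathrm{err}_{\mathcal D}(f)=(1+\Delta_k(I))/2$. So $h_{\mathbf i}$ is feasible if $i_k\notin I$, and $f$ fails if $I$ is heavy.

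**Claim.** *If $f$ does not fail on $A_k$, then chain $k$ has at least $L$ heavy non-root intervals.*

To prove this, let $T$ be the set of heavy intervals all of whose ancestors are heavy. It contains the root. If it contains a leaf, we are done. This always happens for binary $f$, since an interval with $\Delta_k=1$ has a child with $\Delta_k=1$.

Otherwise, the children of members of $T$ that lie outside $T$ are $|T|+1$ non-heavy intervals partitioning the root. Thus $1-2\beta\le2\beta(|T|+1)$, which gives $|T|-1\ge1/(2\beta)-3\ge1/(4\beta)\ge L$. This proves the claim.

Let $\mathcal P_0$ give mass $16\gamma/(dL)$ to each $K_{k,I}$. These masses total at most $32\gamma2^L/L\le1/2$. Divide the rest equally among the $A_k$. Each $h_{\mathbf i}$ is infeasible on mass at most $\kappa=16\gamma$.

Fix $f$ and draw $\mathbf i$ uniformly. Call chain $k$ *bad* if $f$ fails on $A_k$, or if at least $L/2$ heavy intervals miss $i_k$. Each bad chain contributes mass at least $8\gamma/d$ on which $h_{\mathbf i}$ is feasible and $f$ fails.

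Suppose $f$ does not fail on $A_k$, and fix $L$ heavy non-root intervals. Unless the chain is bad, more than $L/2$ of them contain $i_k$. These have distinct depths, so one has depth above $L/2$. Hence each chain, independently, avoids being bad with probability at most $L2^{-L/2}\le2^{-L/3}$.

For the total contributed mass to be at most $2\gamma$, at most $d/4$ chains can be bad. This has probability at most $2^{d-dL/4}$.

A $(0,0)$-rule is a random predictor. If it serves $h_{\mathbf i}$, then by Markov's inequality the drawn predictor has total mass at most $2\gamma$ with probability at least $1/2$. So a rule serves at most a fraction
$$2^{1+d-dL/4}\le\tfrac14\,2^{-dL/8}$$
of the hypotheses. Lemma 4.6 gives $n\ge dL\ln2/(256\gamma)$. ∎

## 6 Connection to Few-Shot Learning

Evaluating one predictor to accuracy $\alpha$ with confidence $1-\gamma$ takes about $\log(1/\gamma)/\alpha^2$ labels. We show that this is also the point at which test labels begin to replace training domains in proportion. In this section $\delta=1/8$.

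**Theorem 6.1.** *If $\mathcal H$ has VC dimension $d\ge1$ and $t\ge C\ln(1/\gamma)/\alpha^2$, then*
$$n_{0,t}=O\!\left(\frac d{\gamma t\alpha^2}\right).$$

*Proof.* Let $m=\lfloor t/2\rfloor$ and $K=\lceil Cd/(m\alpha^2)\rceil$. A *trial* is a pair $(\mathcal D,Z)$ with $\mathcal D\sim\mathcal P$ and $Z\sim\mathcal D^m$. Given $K$ trials, let $\hat h(Z_1,\dots,Z_K)\in\mathcal H$ minimize
$$\sum_i\big(\mathrm{err}_{Z_i}(h)-(\tau-\alpha)\big)_+,$$
with ties broken symmetrically in the samples.

*One step.* Let $Q$ be the law of a trial conditioned on any event of probability at least $\gamma/64$. We claim that for $K$ trials from $Q$, the hypothesis $\hat h$ is weak on $\mathcal D_K$ with probability at most $1/4$. Put
$$W=\sup_h\sum_i|\mathrm{err}_{\mathcal D_i}(h)-\mathrm{err}_{Z_i}(h)|.$$

First take unconditioned trials. Fix the domains, and fix one of the $2^K$ ways to replace the absolute values by signs. By symmetrization and (F2), the resulting supremum has mean $O(\sqrt{dK/m})\le\alpha K/64$. Each of the $Km$ examples changes it by at most $1/m$. McDiarmid's inequality and a union bound give
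$$\Pr[W>\alpha K/32]\le2^Ke^{-Km\alpha^2/2048}.$$
Conditioning multiplies this by at most $(64/\gamma)^K$. By our assumption on $t$, the result is at most $1/8$.

Comparing $\hat h$ with $h^\star$ gives $\sum_i(\mathrm{err}_{\mathcal D_i}(\hat h)-(\tau-\alpha))_+\le2W$. So when $W\le\alpha K/32$, the hypothesis $\hat h$ is weak on at most $K/8$ of the domains. The claim follows by exchangeability.

*Iteration.* We build a list of maps from samples $Z$ to hypotheses, starting with the empty list. A trial is *missed* if every listed map outputs a hypothesis that is weak on its domain. Let $J=\lceil\log_2(32/\gamma)\rceil$.

In round $j\in[J]$, draw $2^j(K-1)$ trials. If at least $K-1$ are missed, take the first $K-1$ of them and add the map $Z\mapsto\hat h(Z_1,\dots,Z_{K-1},Z)$. Let $e_j$ be the probability of a miss after round $j$.

By Markov's inequality for the waiting time, the round finds too few missed trials with probability at most $2^{-j}/e_{j-1}$. When $e_{j-1}\ge2^{-J}$, the claim therefore gives
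$$\mathbb E[e_j\mid\text{earlier rounds}]\le2^{-j}+e_{j-1}/4.$$
The same bound holds when $e_{j-1}<2^{-J}$, because $e_j\le e_{j-1}$. By induction, $\mathbb E e_J\le2^{1-J}$. So $e_J\le\gamma/2$ with probability at least $7/8$. The rounds use $O((K-1)/\gamma)$ domains in total.

*Testing.* Apply the listed maps to the first $m$ test examples. Output the resulting hypothesis with the least error on the next $m$. All these error estimates are within $\alpha/4$ of the truth, except with probability $2Je^{-m\alpha^2/8}\le\gamma/2$. If they are, and the trial is not missed, the output has error at most $\tau$. ∎

**Theorem 6.2.** *Let $\mathcal H=\mathcal T_d$. There is $c=c(\tau)>0$ such that the following hold for $\gamma\le c$, even with soft predictors.*

1. *If $t\le cd/\alpha^2$, then $n_{\infty,t}\ge cd/(\gamma(1+t\alpha^2))$.*
2. *If $t\le c\ln(1/\gamma)/\alpha^2$, then $n_{\infty,t}\ge cd/\gamma$.*

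*Proof of part 1.* We use Assouad's argument. The points $(k,1)$ for $k\in[d]$ are shattered. Give them a uniformly random labeling $\sigma$. Form $M=\lfloor d/s\rfloor$ disjoint groups of size $s=\max\{1,\lceil Ct\beta^2\rceil\}\le d$.

For each group, let $\mathcal D$ be uniform on the group, with label $\sigma(x)$ with probability $1/2+4\beta$. A predictor fails on $\Gamma(\mathcal D,1/2-4\beta)$ if its average distance from $\sigma$ on the group exceeds $1/8$. Give each such domain mass $16\gamma/M$, and give the rest to a fixed null domain. This distribution is admissible.

Suppose $n\le M/(128\gamma)$. Each group is unseen with probability at least $7/8$, and its labeling is then conditionally uniform. Flipping one bit of $\sigma$ changes the law of the test sample by KL divergence $O(t\beta^2/s)\le1/8$, hence by total variation at most $1/4$.

On an unseen group, the output's expected average distance from $\sigma$ is therefore at least $3/8$. So it exceeds $1/8$ with probability at least $2/7$.

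Let $F\in[0,1]$ be the rule's failure probability averaged over the groups. We have shown $\mathbb EF\ge\frac78\cdot\frac27=\frac14$. A successful learner has $F\le1/16$ with probability at least $7/8$, so $\mathbb EF\le3/16$. This is a contradiction.

*Proof of part 2.* Let $r=\lfloor1/(8\gamma)\rfloor$. For each *site* $(k,j)\in[d]\times[r]$, let $\mathcal D$ be uniform on the points $(k,j-1)$ and $(k,j)$. They receive label $1$ with probabilities $1/2-3\beta$ and $1/2+3\beta$, respectively. Writing $\Delta=f(k,j)-f(k,j-1)$, we have $\mathrm{err}_{\mathcal D}(f)=1/2-3\beta\Delta$.

The site has a *marked* domain $\Gamma(\mathcal D,1/2-3\beta)$ and an *unmarked* domain $\Gamma(\neg\mathcal D,1/2)$. Avoiding failure requires $\Delta\ge2/3$ on the first and $\Delta\le1/3$ on the second. The two domains share a marginal. In both components of the mixture in Claim 4.5, their label probabilities differ by $O_\tau(\alpha)$ and are bounded away from $0$ and $1$. So their KL divergence is $O_\tau(\alpha^2)$.

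Draw $\mathbf i\in[r]^d$ uniformly. Let $\mathcal P$ pick a uniform site and use the marked domain exactly when $j=i_k$. Then $h_{\mathbf i}$ is always feasible.

Given a rule, let $A$ be the set of sites where it succeeds on the marked domain with probability at least $1/2$. At such a site, let $p$ be the probability that its output has $\Delta\ge2/3$ under the unmarked domain. The data-processing inequality gives
$$\tfrac12\ln(1/p)-\ln2\le O_\tau(t\alpha^2)\le\tfrac14\ln(1/\gamma).$$
So the rule fails on that unmarked domain with probability at least $p\ge\sqrt\gamma/4$.

Call chain $k$ *good* if $A$ contains its marked site and at most $r/8$ of its sites. If a chain is not good, the failure probabilities of its sites sum to more than $1/2$. Here we use $(r/8-1)\sqrt\gamma/4>1/2$ for small $\gamma$.

Suppose $n\le dr/12$. A chain's marked site is drawn with probability at most $1/12$. More than half of its sites are drawn with probability at most $1/6$. If neither happens, the marked site is conditionally uniform among at least $r/2$ sites, and the chain is good with probability at most $1/4$.

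Each chain is thus good with probability at most $1/2$. By Markov's inequality, with probability at least $1/3$, more than $d/4$ chains are not good. In that case $\mathrm{Er}_{\mathcal P}>1/(8r)\ge\gamma$. ∎

## 7 Discussion and Limitations

Unlabeled and labeled test data play different roles. Unlabeled data let the learner decide where a hypothesis can be trusted, which removes the need for one predictor to satisfy all domains at once. Labeled data let each domain supply part of what must be learned. At fixed accuracy and confidence, $O(\sqrt d)$ training domains and $O(\sqrt d)$ test labels suffice.

**Range of the entropy lower bound.** Theorem 4.3 needs $\gamma$ to be small in terms of the class. Some such restriction is unavoidable, by Example 4.1 and the upper bound of [DHS25]. The proof also uses binary predictions. For soft predictors or moderate $\gamma$, Theorem 4.4 matches Theorem 4.1 in the worst case over VC classes, but we do not have a match for each class.

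**Remaining gaps.** Without test data, we determine the order in $\gamma$ for every class but not its coefficient. With unlabeled data and $0<t\le c\log(1/\gamma)/\alpha^2$ labels, our bounds differ by a factor of $\log(1/\alpha)$.

**Computation.** Training in Theorem 4.1 enumerates a cover and solves feasibility problems inside its cells. We do not know whether polynomially many calls to a min-max ERM oracle can achieve the same rate.
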